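\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setenumerate[1]{label={(\alph{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Perm}{\textnormal{\textsc{Permutation}}}
\newcommand{\RM}{\textnormal{\textsc{RM}}}

\title{The Price of Critical Consistency in\\ Online Metric Matching with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

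\maketitle

\begin{abstract}
In online metric matching with action predictions, a deterministic algorithm whose consistency is a
fixed factor below $3$ has robustness exponential in the number $k$ of servers. Ali asked whether
subexponential robustness is possible at factor exactly $3$. We show that the optimal deterministic
robustness at this factor is
\[
\Theta\bigl((k/\log k)^2\bigr)\ \text{on the real line}
\qquad\text{and}\qquad
\Theta\bigl((k/\log k)^3\bigr)\ \text{in general metrics}.
\]

This is one case of a classification of algorithms that choose uniformly among $N$ deterministic
algorithms. Fix $N$ and a consistency factor $c>1$, and put $q=2/(N(c-1))$. If $q>1$, the optimal
robustness is $\Theta(q^k)$ in both settings. If $q=1$, it is $\Theta((k/\log k)^{N+1})$ on the
line and $\Theta((k/\log k)^{N+2})$ in general metrics. If $q<1$, it has the order of the
deterministic prediction-free ratio. Thus, for fixed $b$ and $\eps$, a $(1+\eps)$-consistent
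algorithm with $b$ random bits can have subexponential robustness exactly when
$b\ge\log_2(2/\eps)$. In general metrics we also determine the whole trade-off for $c\ge1+2/N$,
with constants that depend only on $N$.
\end{abstract}

\section{Introduction}

An instance of online metric matching has $k$ servers, given at the start, and $k$ requests, revealed
one at a time. The algorithm assigns each request permanently to an unused server and pays the
distance between them. Its cost is compared with the cost $\OPT$ of a cheapest perfect matching. The
best deterministic ratio in general metrics is $2k-1$~\cite{KP93,KMV94}. We write $\rho_k$ for the
best deterministic ratio on the real line, which lies between $\Omega(\sqrt{\log k})$~\cite{PS23}
and $O(\log k)$~\cite{Rag18}.

With \emph{action predictions}~\cite{ACEPS23,Ali26}, every request comes with a suggested server.
An algorithm is \emph{$c$-consistent} if it pays at most $c\cdot\OPT$ when the suggestions form an
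optimal matching, and \emph{$R$-robust} if it always pays at most $R\cdot\OPT$. Ali~\cite{Ali26}
studied the limit $c=1+\eps\downarrow1$. For fixed $k$, the optimal deterministic robustness is
asymptotic to $2^k/\eps^{k-1}$. With randomisation, a factor $O(e^{2/\eps})$ over the
prediction-free ratio suffices for all $k$.

We study the other limit, in which $c$ is fixed and $k$ grows. Ali's lower bound is exponential for
$c<3$, although its base is smaller than that of the upper bound. At $c=3$ the two bounds are $2k-1$ and
$O(4^k)$, and \cite[Section~8]{Ali26} asks whether polynomial, or at least subexponential,
robustness is attainable on the line. The gap between the deterministic and randomised bounds also
raises the question of how much randomness is needed to remove the exponential. We answer both
questions with matching bounds.

An \emph{$N$-mixture} runs one of $N$ deterministic algorithms, its \emph{members}, chosen uniformly
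at random. An algorithm with $b$ random bits is a $2^b$-mixture. Both guarantees are measured in
expectation on every fixed input. Let $R_{k,N}(c)$ be the infimum robustness of $c$-consistent
$N$-mixtures in general metrics, and let $R^{\R}_{k,N}(c)$ be the same quantity on the real line.
We omit $N$ when $N=1$. Throughout, $k\ge2$, $\log$ is the binary logarithm, and
\[
q=\frac{2}{N(c-1)}.
\]
We call $c=1+2/N$, where $q=1$, the \emph{critical factor}.

\subsection{Results}

\paragraph{Consistency three.}
Polynomial robustness is attainable, but the lower bound $2k-1$ is not the optimal value.

\begin{theorem}[deterministic critical factor]\label{intro:three}
$R^{\R}_k(3)=\Theta\bigl((k/\log k)^2\bigr)$ and $R_k(3)=\Theta\bigl((k/\log k)^3\bigr)$.
\end{theorem}

The order on the line does not involve $\rho_k$, whose own order is not settled by the bounds above.

\paragraph{Every fixed consistency factor.}
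Theorem~\ref{intro:three} is the middle column of the following table at $N=1$.

\begin{theorem}[classification]\label{intro:table}
Fix $N\ge1$ and $c>1$. Up to factors depending only on $N$ and $c$, the optimal robustness is as
follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $c<1+2/N$ & $c=1+2/N$ & $c>1+2/N$\\
\midrule
$R^{\R}_{k,N}(c)$ & $q^k$ & $(k/\log k)^{N+1}$ & $\rho_k$\\[2pt]
$R_{k,N}(c)$ & $q^k$ & $(k/\log k)^{N+2}$ & $k$\\
\bottomrule
\end{tabular}
\end{center}
In particular, for fixed $b$ and $\eps$, consistency $1+\eps$ and subexponential robustness are
achievable with $b$ random bits if and only if $b\ge\log(2/\eps)$.
\end{theorem}

\paragraph{A uniform trade-off.}
From the critical factor upwards, we can let $c$ depend on $k$.

\begin{theorem}[uniform bounds]\label{intro:uniform}
Let $c\ge1+2/N$ and $K=\min\{1/(1-q),\,k/\log k\}$, where $1/0=\infty$. With constants depending
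only on $N$,
\[
R_{k,N}(c)=\Theta_N\!\left(\frac{kK^{N+1}}{\log(2K)}\right),
\qquad
\Omega_N\bigl(K^{N+1}\bigr)\le R^{\R}_{k,N}(c)\le O_N\bigl(\rho_kK^{N+1}\bigr).
\]
\end{theorem}

For example, $R_k(3+\delta)=\Theta\bigl(k/(\delta^2\log(1/\delta))\bigr)$ for
$(\log k)/k\le\delta\le1/2$. This is a logarithmic factor below the bound $O(k/\delta^2)$ given by
black-box combination~\cite{CHW22}.

\paragraph{Many members.}
The last result connects the classification with Ali's factor $e^{2/\eps}$.

\begin{theorem}[dependence on $N$]\label{intro:many}
Let $c=1+\eps$ with $N\eps>2$, and put $M=\bigl(1-\frac{2}{N\eps}\bigr)^{-(N+1)}$. Then
$R^{\R}_{k,N}(c)\le12M\rho_k$ for every $k$, and $R^{\R}_{k,N}(c)\ge q^2M/(2eN)$ for all
sufficiently large $k$.
\end{theorem}

If $N=\lceil\alpha/\eps\rceil$ with $\alpha>2$ fixed, then
$\eps\ln M\to\alpha\ln\frac{\alpha}{\alpha-2}$ as $\eps\downarrow0$. If $N\ge\eps^{-2}$ and
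$\eps\le1/4$, then $M=O(e^{2/\eps})$. Relative to a deterministic baseline,
$\lceil2\log(1/\eps)\rceil$ random bits therefore recover Ali's factor up to a constant.

All our general-metric algorithms have expected cost at most $c$ times the cost of the predicted
matching whenever the predicted servers are distinct, whether or not that matching is optimal.

\subsection{Techniques}

\paragraph{The lower bound.}
The predictions lead the members away from the origin along a geometric sequence of servers, as
in~\cite{Ali26}. We use the ratio $1+\Theta_N((\log k)/k)$, so that the sequence spans a polynomial
range. At the critical factor, a member that turns back spends all but an $O_N((\log k)/k)$ fraction
of the cost allowed by consistency. The adversary exhausts the remainder with requests near the
origin, which sends every member out again. Each of the next $N$ returns must then happen
$\Omega_N(k/\log k)$ times farther away than the preceding one. In general metrics, a star at each
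scale exhausts the remainder with a smaller increase in $\OPT$, and contributes one more factor.

\paragraph{The upper bound.}
For a threshold $\tau$, we build an algorithm that follows the predictions until they send too much
length out of one place. If it ever deviates, it stays $\Omega(\tau)$ below three times the
predicted cost. This saving pays for all earlier thresholds, provided each threshold exceeds the
total cost incurred under the previous one. On the line, a flow argument gives the saving as soon as
$\tau$ is a constant multiple of $\OPT$, so no competitive algorithm needs to be paid for.

The cost under threshold $\tau$ can be of order $k\tau$. Our main structural result,
Theorem~\ref{thm:sparse}, shows that one server set cannot be this expensive at many scales: the
ratio of the worst cost to $\tau$, less a constant, has integral $O(k)$ with respect to $\ln\tau$.
After seeing the servers, we can thus choose a geometric sequence of thresholds on which this ratio
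is $O(k/\log k)$. The same theorem bounds the cost of the Robust Matching algorithm, which gives the
last logarithm in general metrics.

\subsection{Related work}

Antoniadis et al.~\cite{ACEPS23} introduced action predictions and obtained consistency $9$ by
switching between two algorithms. Christianson, Handina and Wierman~\cite{CHW22}, using
Angelopoulos's work on search with a hint~\cite{Ang21}, gave a switching rule for convex function
chasing with consistency $3+O(\delta)$ and a loss $O(1/\delta^2)$ in robustness. They also showed
that switching cannot go below $3$ in that problem. Randomised switching reaches $1+\eps$ with a
loss exponential in $1/\eps$~\cite{CSW23,Ali26}.

Online algorithms with a bounded number of random bits go back to Reingold, Westbrook and
Sleator~\cite{RWS94}. Cosson and Massouli\'e~\cite{CM24} study them for metrical task systems.
Krizanc~\cite{Kri26} finds the exact ratio for search on a line with $b$ bits, using equally spaced
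offsets in the strategy of Kao, Reif and Tate~\cite{KRT96}. Our members are staggered in the same
way.

Robust Matching is due to Raghvendra~\cite{Rag16}. Nayyar and Raghvendra~\cite{NR17} analysed it in
terms of the server set, also by grouping requests according to scale. Gor and Roy~\cite{GR27}
recently showed that the randomised prediction-free ratio on the line is $\Theta(\sqrt{\log k})$.
The proof of Theorem~\ref{thm:sparse} combines a hierarchy of nets~\cite{HM06} with union by size,
and its charging resembles the size bound for well-separated pair decompositions~\cite{CK95}.

\paragraph{Comparison with prior work.}
The lower bound in the first column of Theorem~\ref{intro:table} follows at once from~\cite{Ali26}.
For $N=1$, the last column follows from the switching rule of~\cite{CHW22}, which
Theorem~\ref{thm:above} extends to $N$ members. Our main contributions are both sides of the middle
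column, the upper bound in the first column, and Theorem~\ref{intro:uniform}.

\subsection{Organisation}

Section~\ref{sec:prelim} states the model and the results we use. Section~\ref{sec:lower} gives the
lower bound, and Section~\ref{sec:sparse} the structural theorem. Section~\ref{sec:critical} treats
the critical factor. Section~\ref{sec:away} treats the other factors and completes the proofs of the
theorems above. Section~\ref{sec:discussion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.}
We use the model of~\cite{Ali26}. The metric $d$ and the set $S$ of $k$ labelled servers are known,
and different servers may share a location. Request $r_t$ arrives with a prediction $p_t\in S$. The
input is \emph{perfect} if $r_t\mapsto p_t$ is an optimal perfect matching. The guarantees have no
additive term.

In the upper bounds we assume that the $p_t$ are distinct. Replacing a repeated prediction by any
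server not yet predicted enforces this online and leaves perfect inputs unchanged. Let $X$ be the
algorithm that always uses $p_t$, and put $x_t=d(r_t,p_t)$. For any algorithm $A$, let $A_t$ be its
cost on the first $t$ requests. The cost of a reference algorithm $Y$ on request $t$ is $y_t$. Let
$\OPT_t\le\OPT$ be the least cost of matching the first $t$ requests into $S$.

Let $D_t(A,B)$ be the minimum cost of a matching between the servers used by $A$ and those used by
$B$ after $t$ requests. It equals the corresponding cost for their free
servers~\cite[Appendix~E]{Ali26}. The triangle inequality gives
\[
D_t(A,B)\le A_t+B_t,
\qquad
D_t(X,Y)\le D_{t-1}(X,Y)+x_t+y_t.
\]

\begin{lemma}[tracking; \cite{ACEPS23,Ali26}]\label{lem:track}
Suppose that, after seeing each request, we choose a deterministic algorithm to \emph{track} on it.
There is an online matching algorithm whose cost is at most the sum of the tracked costs, plus
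$D_t(A,B)$ for each switch from $A$ to $B$ between requests $t$ and $t+1$.
\end{lemma}

\begin{proof}
Keep a bijection between the actual free servers and those of the tracked algorithm, and serve each
request with the partner of the tracked server. The extra cost is at most the length of the deleted
pair. At a switch, compose the bijection with a matching of cost $D_t(A,B)$.
\end{proof}

\begin{lemma}[two references]\label{lem:two}
Suppose a member starts with $X$ and tracks $X$ or $Y$ on every request. Charge it at least
$D_{t-1}(X,Y)$ when it switches to $Y$ just before request $t$, and $y_t$ when it tracks $Y$ on
request $t$. Let $\Sigma$ be its total charge, and let $t^*$ be the last request on which it tracks
$X$, or $0$ if there is none. Then its cost is at most $X_{t^*}+2\Sigma$.
\end{lemma}

\begin{proof}
The charges cover everything except the requests served with $X$ and the returns to $X$. A return
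after tracking $Y$ on requests $s,\dots,t$ costs at most $D_{s-1}(X,Y)+\sum_{i=s}^t(x_i+y_i)$. This
is at most the charge of that run plus $\sum_{i=s}^tx_i$, and $t<t^*$.
\end{proof}

\paragraph{Reference algorithms.}
We use two deterministic prediction-free algorithms, both valid in every metric.
$\Perm$~\cite{KP93,KMV94} is $(2k-1)$-competitive and pays at most $2\OPT$ on each request. For every $t$, the first
$t$ requests can be matched to the servers it has used on them at cost $\OPT_t$. Robust Matching with
parameter $3$, written $\RM$, has the following properties~\cite{Rag16,Rag18}.
\begin{enumerate}
\item[(R1)] For every $t$, the first $t$ requests can be matched to the servers used on them at cost
at most $3\OPT$. This is weak duality applied to invariants (I1) and (I2)
of~\cite[Section~2]{Rag18}.
\item[(R2)] Call an assignment \emph{short} if its length is at most six times the distance to the
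nearest free server at that time. Short assignments account for at least one sixth of the total
cost~\cite[Lemmas~1 and~2]{Rag18}.
\end{enumerate}

\begin{proposition}[bounds from one member]\label{prop:floor}
For all $k$, $N$ and $c>1$,
\[
R_{k,N}(c)\ge\frac{2k-1}{N},
\qquad
R_{k,N}(c)\ge R^{\R}_{k,N}(c)\ge\frac{\max\{\rho_k,\,2q^{k-1}\}}{N}.
\]
\end{proposition}

\begin{proof}
A member of an $R$-robust $N$-mixture is $NR$-robust, so it is $NR$-competitive when given a fixed
prediction sequence. Since every member pays at least $\OPT$, each member of a $c$-consistent
mixture is $(1+2/q)$-consistent. By~\cite[Section~4]{Ali26}, for every $\eps>0$ a deterministic
$(1+\eps)$-consistent algorithm on the line has robustness at least $2(2/\eps)^{k-1}$.
\end{proof}

\section{Lower bound at and above the critical factor}\label{sec:lower}

\begin{theorem}[lower bound]\label{thm:lower}
Let $0<\theta<q\le1$, and put $\delta=1+\theta-q$ and $\Gamma=\delta^{-(N+1)}$. Let $\mu\ge1$ be an
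integer such that
\begin{equation}\label{eq:size}
k\ge2+\frac{2\ln\Gamma}{\ln(1+\theta)}+\mu(1+\log\Gamma).
\end{equation}
Then $R_{k,N}(c)\ge q^2\mu\Gamma/(2N)$. If $\mu=1$, the same bound holds for $R^{\R}_{k,N}(c)$.
\end{theorem}

\begin{proof}
Suppose that a $c$-consistent $N$-mixture has robustness $R<q^2\mu\Gamma/(2N)$.

\emph{The servers.} The metric is a tree made of the ray $[0,\infty)$ and a \emph{near part} attached
at $0$. Let $m=\lfloor\log\Gamma\rfloor+1$. For each $i=1,\dots,m$, the near part contains $\mu$
\emph{near servers} at distance $2^i\delta/(q\mu)$ from $0$. If $\mu=1$, they lie on the negative
half-line. Otherwise each is a leaf joined to $0$ by its own edge. The remaining servers lie on the
ray at $a_j=(1+\theta)^j$ for $j=0,\dots,n$. By~\eqref{eq:size}, $a_n\ge\Gamma^2$.

\emph{The requests.} The first request and prediction are $(0,a_0)$, and they begin stage $0$. An
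\emph{advance} issues $(a_{j-1},a_j)$ and begins stage $j$. A \emph{hit} issues $(b,b)$, where $b$ is
a near server that has not been requested but has already been used by some member. The adversary
simulates all members, so the input does not depend on the random choice.

A member is \emph{near} if the number of near servers it has used exceeds the number of hits, and
\emph{far} otherwise. A hit is available whenever some member is near. To \emph{clear} is to issue
hits until every member is far. An advance cannot make a near member far. The advance to stage $j$ makes a far member
near exactly when that member assigns the request at $a_{j-1}$ to a near server.

\emph{Consistency.} Orient the near part towards $0$ and the ray away from $0$. The \emph{backward
length} of an assignment is the length that the path from request to server travels against the
orientation. Put $\varphi(z)=z$ on the ray and $\varphi(z)=-d(z,0)$ on the near part. Then $d(r,s)$
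equals $\varphi(s)-\varphi(r)$ plus twice the backward length, as in~\cite[Appendix~A]{Ali26}.

Complete a prefix in stage $j$ by issuing $(s,s)$ for each server $s$ not yet predicted. Every
perfect matching of this instance costs $a_j$ plus twice its backward length. The predicted matching
has backward length zero, so the input is perfect. Consistency therefore bounds the sum of the
members' backward lengths by $N(c-1)a_j/2=a_j/q$.

Let $\Sigma$ be the backward length incurred so far on the ray, summed over the members. Let $\ell$
be the length of the subtree spanned by $0$ and the servers that have been hit. Before a server is
hit, some member reaches it from an earlier request, which lies on the ray or in the previous
subtree. By induction, every part of the subtree has been traversed backwards. Thus, throughout
stage $j$,
\begin{equation}\label{eq:budget}
q(\Sigma+\ell)\le a_j.
\end{equation}

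\emph{Robustness.} We claim that, for $1\le v\le\Gamma$,
\begin{equation}\label{eq:far}
\text{if $\ell\le\delta v/q$ and some member is far in stage $j$, then $a_j<q\delta^{-N}v$.}
\end{equation}
Choose $i\in\{1,\dots,m\}$ with $v<2^i\le2v$. The $i$th group of near servers spans, with $0$, a
subtree of length $2^i\delta/q>\ell$. Some server $b$ in this group has therefore not been hit.
Complete the input by requesting every unrequested server location except $b$. Then
$\OPT\le d(0,b)\le2\delta v/(q\mu)$. The far member has used at least $j+1$ servers on the ray.
Since $\max\{\varphi,0\}$ is $1$-Lipschitz, it has already paid at least
$(a_0+\dots+a_j)-(a_0+\dots+a_{j-1})=a_j$. Hence $a_j\le NR\cdot2\delta v/(q\mu)<q\delta^{-N}v$,
as claimed. The last quantity is at most $\Gamma^2\le a_n$, so under the hypothesis
of~\eqref{eq:far} another advance is always available.

\emph{The first return.} Issue the first request and clear. By~\eqref{eq:budget}, $\ell\le1/q$, so
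\eqref{eq:far} applies with $v=1/\delta$. Advance until some member becomes near. This happens on a
request at a position $u$ with $1\le u<\Gamma$. Clear again. Every member is now far and
$\Sigma\ge u$. By~\eqref{eq:budget}, $q(u+\ell)\le(1+\theta)u$, that is, $\ell\le\delta u/q$.

\emph{The next $N$ returns.} Advance until every member is near. This leaves $\ell$ unchanged, so
\eqref{eq:far} applies with $v=u$. Let $u_1\le\dots\le u_N$ be the positions of the requests on
which the members become near. Applying~\eqref{eq:far} just before the last of these requests gives
$u_N<q\delta^{-N}u$.

Put $\Sigma_i=u+u_1+\dots+u_i$. By~\eqref{eq:budget}, $q(\Sigma_{i-1}+u_i)\le(1+\theta)u_i$.
Therefore $u_i\ge(q/\delta)\Sigma_{i-1}$ and $\Sigma_i\ge(1+q/\delta)\Sigma_{i-1}\ge\Sigma_{i-1}/\delta$.
It follows that $u_N\ge q\delta^{-N}u$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:lower}
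The lower bounds in Theorems~\ref{intro:uniform} and~\ref{intro:many} hold.
\end{corollary}

\begin{proof}
For Theorem~\ref{intro:uniform}, Proposition~\ref{prop:floor} suffices when $K$ is bounded in terms
of $N$. Assume that $K$, and hence $k$, is large in terms of $N$. Then $q\ge1-1/K\ge1/2$. Take
$\theta=16(N+1)/K<q$, so that $1/K\le\delta\le17(N+1)/K$. Thus $\Gamma=\Theta_N(K^{N+1})$ and
\[
\frac{2\ln\Gamma}{\ln(1+\theta)}\le\frac{4(N+1)\ln K}{\theta}=\frac{K\ln K}4\le\frac k4.
\]
Condition~\eqref{eq:size} holds for $\mu=1$ and for $\mu=\lfloor k/(2+2(N+1)\log K)\rfloor$.

For Theorem~\ref{intro:many}, take $\mu=1$ and $\theta=q(1-q)/(N+1)$. Then
$\delta\le(1-q)(1+\frac1{N+1})$ and $\Gamma\ge M/e$.
\end{proof}

\section{Sparse matchings}\label{sec:sparse}

The letter $\Delta$ always denotes a power of two with integer exponent. An edge has \emph{class}
$\Delta$ if its length lies in $[\Delta,2\Delta)$. Edges of length zero have no class.

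\begin{definition}[sparsity]
A matching of some requests to distinct servers is \emph{$\tau$-sparse} if, for every $\Delta$, any
set of its class-$\Delta$ edges whose requests have diameter at most $\Delta/16$ has at most
$4\tau/\Delta$ elements.
\end{definition}

\begin{theorem}[few scales are expensive]\label{thm:sparse}
There is an absolute constant $C_0$ such that every set $S$ of $k$ servers, in any metric, has a
function $F$ with $F(\tau)\ge\tau$ and the following properties.
\begin{enumerate}
\item If $\OPT_t\le\tau$, every $\tau$-sparse matching of some of the first $t$ requests costs at
most $F(\tau)$.
\item For every $\lambda>1$ there is $\tau_0>0$ such that the numbers $\tau_j=\tau_0\lambda^j$
satisfy
\[
F(\tau_j)\le C_0\left(1+\frac{k}{\ln\lambda}\right)\tau_j\qquad(j\in\mathbb Z).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A hierarchy.} For each $\Delta$ we partition $S$ into \emph{cells of level $\Delta$}, each with
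a centre. The centres will be more than $\Delta$ apart, and each server will be within $2\Delta$ of
its centre. For all sufficiently small $\Delta$, the cells are the sets of servers that share a
location. To pass from level $\Delta/2$ to level $\Delta$, scan the cells in order of nonincreasing
size. If the centre of the current cell is within $\Delta$ of the centre of an earlier retained
cell, the current cell is \emph{absorbed at level $\Delta$} into one such cell. Otherwise it is
retained, with its centre. Both properties are preserved.

An absorbed cell becomes part of a cell of at least twice its size. The absorbed cells with sizes in
$[2^i,2^{i+1})$ are therefore disjoint, and there are at most $k/2^i$ of them. Hence
\begin{equation}\label{eq:union}
\sum_{B\text{ absorbed}}(1+\ln|B|)\le\sum_{i\ge0}\frac{k(i+2)}{2^i}=6k.
\end{equation}

\emph{Charging the edges.} Fix a $\tau$-sparse matching. It has no edge of class $\Delta>4\tau$. Let
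$o(r)$ be the server of request $r$ in a matching of cost $\OPT_t$. Discard every edge $(r,s)$ whose
class $\Delta$ satisfies $d(r,o(r))>\Delta/128$. These edges have total length at most $256\tau$.

Fix a class $\Delta\le4\tau$ and consider the cells of level $\Delta/128$. Call such a cell
\emph{lasting} if its centre is still a centre at level $8\Delta$. For a remaining edge $(r,s)$ of
class $\Delta$, the \emph{source} is the cell of $o(r)$ and the \emph{target} is the cell of $s$. The
request is within $3\Delta/128$ of the centre of the source, and $s$ is within $\Delta/64$ of the
centre of the target. The two cells are thus distinct, and their centres are within $3\Delta$. In
particular, they are not both lasting. By sparsity, at most $4\tau/\Delta$ of these edges have the same source.

Charge the edge to its source if the source is not lasting, and to its target otherwise. A cell $B$
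is charged at most $\min\{|B|,4\tau/\Delta\}$ times as a source, since $o$ is injective. The edges
charged to $B$ as a target have lasting sources whose centres are within $6\Delta$ of one another.
They therefore have a single source. They also end at distinct servers of $B$, so there are again at
most $\min\{|B|,4\tau/\Delta\}$ of them.

A cell that is not lasting is contained in a cell with the same centre that is absorbed at a level
in $(\Delta/128,8\Delta]$. Move its charge to that cell. Each absorbed cell $B$ then receives
charges from a set $\mathcal C(B)$ of ten classes determined by its level, and from at most one cell
for each class. This proves (a) with $F(\tau)=256\tau+G(\tau)$, where
\[
G(\tau)=\sum_{B\text{ absorbed}}\ \sum_{\Delta\in\mathcal C(B),\ \Delta\le4\tau}4\min\{\Delta|B|,4\tau\}.
\]

\emph{Choosing the offset.} We have
$\int_{\Delta/4}^\infty\min\{\Delta|B|,4\tau\}\,\tau^{-2}\,d\tau=4(1+\ln|B|)$. By~\eqref{eq:union},
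\[
\int_1^\lambda\sum_{j\in\mathbb Z}\frac{G(s\lambda^j)}{s\lambda^j}\,\frac{ds}{s}
=\int_0^\infty\frac{G(\tau)}{\tau^2}\,d\tau\le960k.
\]
For some $s=\tau_0$ the sum is at most $960k/\ln\lambda$, and so is each of its terms.
\end{proof}

From now on, $F$ denotes this function for the given server set.

\begin{lemma}[cost of Robust Matching]\label{lem:rm}
If $\OPT\le\tau/10$, then $\cost(\RM)\le6F(\tau)$.
\end{lemma}

\begin{proof}
By (R2), it suffices to show that the short assignments are $\tau$-sparse. Take $m$ of them, of class
$\Delta$, whose requests have diameter at most $\Delta/16$. Let $r_a$ be the earliest of these
requests, and put $\psi(z)=\max\{0,\Delta/6-d(z,r_a)\}$. This function is $1$-Lipschitz and vanishes
on every server that is free when $r_a$ arrives. An optimal matching and (R1) give
\[
\sum_{t\le k}\psi(r_t)-\OPT\le\sum_{s\in S}\psi(s)\le\sum_{t<a}\psi(r_t)+3\OPT.
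\]
Each of the $m$ requests has $\psi\ge\Delta/6-\Delta/16>\Delta/10$. Thus $m\Delta/10\le4\OPT$, and
$m\le4\tau/\Delta$.
\end{proof}

Letting $\tau$ tend to zero along the sequence in Theorem~\ref{thm:sparse}(b) shows that $\RM$ pays
nothing when $\OPT=0$.

\section{Algorithms at the critical factor}\label{sec:critical}

Let $\lambda=C_1k/\log k$ for a sufficiently large absolute constant $C_1$. Then
$\lambda\ge\max\{2,\sqrt k\}$, and Theorem~\ref{thm:sparse}(b) gives thresholds
$\tau_j=\tau_0\lambda^j$, depending only on $S$, such that
\begin{equation}\label{eq:lattice}
F(\tau_j)\le\tau_{j+1}/24\qquad(j\in\mathbb Z).
\end{equation}

\subsection{Combining thresholds}

\begin{definition}[threshold family]
Let $Z_t\ge\OPT_t$ be nondecreasing in $t$ and determined by the first $t$ requests. A
\emph{threshold family} for $Z$ consists of deterministic online algorithms $A^\tau$, $\tau>0$.
Whenever $Z_t\le\tau/4$, the algorithm $A^\tau$ must be defined on the first $t$ requests and
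satisfy:
\begin{enumerate}
\item[(T1)] $A^\tau_t\le3F(\tau)$;
\item[(T2)] either $A^\tau$ has used $p_i$ on every request $i\le t$, or
$A^\tau_t+D_t(A^\tau,X)\le3X_t-\tau/2$.
\end{enumerate}
\end{definition}

\begin{proposition}[combination]\label{prop:combine}
A threshold family yields an $N$-mixture with $\mathbb E[\cost]\le(1+2/N)X_k$. If $\tau_I\ge4Z_k$,
then each member pays at most $\tau_{I+N}/2$.
\end{proposition}

\begin{proof}
While $Z_t=0$, every member tracks the algorithm that uses a nearest free server, which has paid
nothing. Afterwards, on request $t$, member $i$ tracks $A^{\tau_j}$ for the least
$j\equiv i\pmod N$ with $\tau_j\ge4Z_t$. We call $j$ its \emph{level}. Each level belongs to one
member.

If level $j$ is used, let $t_j$ be the last request on which it is used and put
$H_j=A^{\tau_j}_{t_j}$. Otherwise put $H_j=0$. By (T1) and~\eqref{eq:lattice},
$H_j\le\tau_{j+1}/8$. Since $\lambda\ge2$, for every integer $J$ we have
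\begin{equation}\label{eq:levels}
2\sum_{j<J}H_j\le\tau_J/2.
\end{equation}
Use Lemma~\ref{lem:track} with $D_t(A,B)\le A_t+B_t$. By induction on the switches, the tracked costs
and switching costs of a member sum to at most the cost of its current algorithm from the beginning
of the input, plus $2H_j$ for each of its earlier levels $j$. No level exceeds $I+N-1$, so
\eqref{eq:levels} proves the second claim.

For the first claim, let $J$ be the highest level used for which $A^{\tau_J}$ deviates from a
prediction by request $t_J$. Tracking a higher level is the same as tracking $X$. If there is no such
$J$, every member pays at most $X_k$. Otherwise, let $E_i$ be the sum of $2H_j$ over the levels $j<J$
of member $i$. A member $i$ that does not own $J$ pays at most $E_i+X_k$. By (T2), the owner $i$ of $J$
pays at most
\[
E_i+H_J+D_{t_J}(A^{\tau_J},X)+(X_k-X_{t_J})\le E_i+3X_k-\tau_J/2.
\]
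By~\eqref{eq:levels}, the members together pay at most $(N+2)X_k$.
\end{proof}

\subsection{General metrics}

Let $Y=\RM$, let $u_t$ be the server that $Y$ uses for $r_t$, and put $Z_t=Y_t$. Let $\mathcal G_t$
be the directed graph on $S$ with an arc $u_i\to p_i$ for each $i\le t$. We identify request $i$ with
this arc, and view the arc as the walk $u_i,r_i,p_i$ of length $y_i+x_i$. All in-degrees and
out-degrees are at most one. The components are therefore paths, possibly single vertices, and
cycles, possibly loops. In $\mathcal G_{t-1}$, one path ends at $u_t$ and one starts at $p_t$.

\paragraph{The algorithm.}
The algorithm $A^\tau$ either \emph{follows} or \emph{declines} each request. If
$x_t\in[\Delta,2\Delta)$, put
\[
W_t=\{t\}\cup\{i<t:\ i\text{ was followed},\ x_i\in[\Delta,2\Delta),\ d(r_i,r_t)\le\Delta/4\},
\]
and call $t$ \emph{crowded} if $|W_t|\Delta>\tau$. A request with $x_t=0$ is not crowded.
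\begin{enumerate}
\item If $p_t$ is free and $t$ is not crowded, follow: use $p_t$.
\item Otherwise decline: use the free server on the path of $\mathcal G_{t-1}$ that ends at $u_t$.
\end{enumerate}
The next lemma shows that (b) is well defined.

\begin{lemma}[free servers]\label{lem:paths}
After request $t$, no cycle of $\mathcal G_t$ contains a free server of $A^\tau$, and each path
contains exactly one. If the path has no declined arc, this server is its first vertex. Otherwise it
is the head of the last declined arc along the path, and that arc is crowded.
\end{lemma}

\begin{proof}
The statement holds for $t=0$. Arc $t$ joins the path $Q$ ending at $u_t$ to the path $Q'$ starting
at $p_t$. If $Q=Q'$, either rule uses the only free server of the new cycle. Suppose that $Q\ne Q'$.
If $t$ is followed, then $p_t$ was free, so $Q'$ has no declined arc, and the free server of $Q$
remains. If $t$ is declined, the free server of $Q'$ remains. This gives the statement when $Q'$ has
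a declined arc. When it has none, the remaining server is $p_t$. In that case $t$ was declined
although $p_t$ was free, so $t$ is crowded.
\end{proof}

\begin{lemma}\label{lem:general}
The algorithms $A^\tau$ form a threshold family for $Z_t=Y_t$.
\end{lemma}

\begin{proof}
Suppose that $Y_t\le\tau/4$. A declined request $i$ pays at most $y_i$ plus the length of the arcs
from the selected server to $u_i$. Call these arcs \emph{retraced}. By Lemma~\ref{lem:paths}, they
were all followed. Afterwards they lie on a cycle or before a declined arc on a path, so no arc is
retraced twice. Hence
\begin{equation}\label{eq:retrace}
A^\tau_t\le Y_t+\sum_{i\text{ followed}}x_i+\sum_{i\text{ retraced}}x_i.
\end{equation}
Among followed edges of class $\Delta$ whose requests have diameter at most $\Delta/16$, the latest
is not crowded, so there are at most $\tau/\Delta$ of them. The followed edges are thus
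$\tau$-sparse. Theorem~\ref{thm:sparse}(a) and~\eqref{eq:retrace} give (T1).

For (T2), call the part of a path between its first vertex and its free server the \emph{stem}. The
\emph{slack} of a stem is its length minus the distance between its ends. The first vertices of the
paths are exactly the free servers of $X$, so
\[
D_t(A^\tau,X)\le Y_t+\sum_{i\text{ on a stem}}x_i-\sum_{\text{stems }Q}\mathrm{slack}(Q).
\]
Add this to~\eqref{eq:retrace}. Each $x_i$ occurs at most three times. It occurs at most twice if $i$
is on no stem, and at most once if $i$ was declined. Therefore
\begin{equation}\label{eq:saving}
3X_t+2Y_t-A^\tau_t-D_t(A^\tau,X)\ \ge
\sum_{i\text{ on no stem}}x_i+\sum_{\text{stems }Q}\Bigl(\mathrm{slack}(Q)+2\!\!\sum_{i\in Q\text{ declined}}\!\!x_i\Bigr).
\end{equation}

We may assume that some request was declined. The first such request is crowded. Choose a crowded
request $z\le t$ whose predicted edge has the smallest class $\Delta$. Each element of $W_z$ that is
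on no stem contributes at least $\Delta$ to the right side of~\eqref{eq:saving}. Now let a stem contain
$m\ge1$ elements of $W_z$. It ends with a declined arc $i$ that is crowded, so $x_i\ge\Delta$. The
walk from the first to the last of the $m$ requests along the stem has length at least $(m-1)\Delta$, whereas these
two requests are within $\Delta/2$. The stem therefore contributes at least
\[
(m-1)\Delta-\Delta/2+2\Delta\ge m\Delta.
\]
The right side of~\eqref{eq:saving} is thus at least $|W_z|\Delta>\tau$. Since $2Y_t\le\tau/2$, (T2)
follows.
\end{proof}

\begin{theorem}[critical factor in general metrics]\label{thm:general}
In every metric there is an $N$-mixture with $\mathbb E[\cost]\le(1+2/N)X_k$ in which every member
pays at most $5(C_1k/\log k)^{N+2}\,\OPT$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:combine} to Lemma~\ref{lem:general}. If $\OPT=0$, then $Z_k=0$ and nothing
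is paid. Otherwise let $j$ be least with $\tau_j\ge10\,\OPT$. Lemma~\ref{lem:rm}
and~\eqref{eq:lattice} give $4Y_k\le24F(\tau_j)\le\tau_{j+1}$. Each member therefore pays at most
$\tau_{j+N+1}/2\le5\lambda^{N+2}\OPT$.
\end{proof}

\subsection{The real line}

On the line we construct a threshold family for $Z_t=\OPT_t$.

\paragraph{Flows.}
We ignore the finitely many points occupied by servers or requests. Direct each edge of a matching
from its request to its server. The \emph{flow} at a point $z$ is the number of edges that cross $z$
rightwards minus the number that cross it leftwards. It is also the number of matched requests left of
$z$ minus the number of matched servers left of $z$. Let $h_t$ and $f_t$ be the flows of $X$ and of our
algorithm $A^\tau$ after $t$ requests. The usual formula for an optimal matching on the line gives
\[
D_t(A^\tau,X)=\int|f_t-h_t|.
\]
A prefix is \emph{coherent} if no point is crossed in both directions by predicted edges. In that
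case $X_t=\int|h_t|$, and at each point $h_i$ is monotone in $i\le t$. Perfect inputs are coherent,
because $\OPT=\int|h_k|$.

\paragraph{The algorithm.}
If there is a free server at $r_t$, then $A^\tau$ uses it. Otherwise let $s^-<r_t<s^+$ be the nearest
free servers on the two sides, with an infinite value if a side has none. The value of $h_t-f_{t-1}$
at $z$ is $\mathbf 1[z>r_t]$, plus the number of servers left of $z$ that are not among
$p_1,\dots,p_t$, minus the number of our free servers left of $z$. This function is nondecreasing on
$(s^-,s^+)$ and rises by at least one at $r_t$. Hence
\[
h_t>f_{t-1}\ \text{on }(r_t,s^+)\qquad\text{or}\qquad h_t<f_{t-1}\ \text{on }(s^-,r_t).
\]
The request \emph{points right} if the first statement holds, and \emph{points left} otherwise. Flows
vanish near infinity, so there is a free server in the direction in which the request points.

The algorithm places permanent \emph{right barriers} and \emph{left barriers}. For a request that
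points right, it acts as follows.
\begin{enumerate}
\item If $[r_t,s^+)$ contains a right barrier, use $s^-$.
\item Otherwise, if $\int_{r_t}^{s^+}(f_{t-1}+1)>\tau$, place a right barrier at $r_t$ and use $s^-$.
\item Otherwise use $s^+$.
\end{enumerate}
The rule for a request that points left is the mirror image, with left barriers and with flows
negated. Moves in (c) are \emph{forward}, and moves in (a) and (b) are \emph{backward}. Among free
servers at the same location, $p_t$ is preferred.

\paragraph{Normalising the predictions.}
With $\tau=\infty$ there are no backward moves, and the algorithm is defined on every input. A
prediction raises $\int|f-h|$ by at most $x_t$, and a forward move lowers it by the length of the
move. Thus $A^\infty$ pays at most $X_k$. We replace the predictions, online, by the choices of
$A^\infty$. A perfect input remains perfect.

From now on $p_t$, $X$ and $h_t$ refer to the new predictions. Each $p_t$ is at $r_t$ if $X$ has a
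free server there, and is otherwise a nearest free server of $X$ on one side of $r_t$. By induction,
$A^\tau$ uses $p_t$ on every request until it places its first barrier.

\medskip
Fix a coherent prefix of length $T$ with $\OPT_T\le\tau/4$. For the analysis, complete it with
requests at the servers left free by a matching of cost $\OPT_T$. All perfect matchings of the
completed instance have the same flow $g$, and $\int|g|\le\tau/4$.

\begin{lemma}[barriers]\label{lem:barrier}
The following statements and their mirror images hold for every $t\le T$.
\begin{enumerate}
\item[(i)] If request $t$ points right and falls in case \textup{(b)} or \textup{(c)}, then no earlier
move has crossed a point of $(r_t,s^+)$ leftwards, and $1\le f_{t-1}+1\le h_t$ on this interval.
\item[(ii)] If request $t$ points right and falls in case \textup{(a)} or \textup{(b)}, then $s^-$ is
finite and $f_{t-1}\ge g+1$ on $(s^-,r_t)$.
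\item[(iii)] Immediately to the right of every right barrier, $f_t\ge g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t$.

(i) Let $z\in(r_t,s^+)$. If a backward move had crossed $z$ leftwards, there would be a right barrier
$\beta>z$ with no free server in $[z,\beta]$. Then $\beta\in[r_t,s^+)$, and we would be in case (a).
So any leftward crossing of $z$ was forward. Suppose there was one, and let request $i$ be the last.
The mirror image of (i) gives $h_i(z)\le f_i(z)<0$. By coherence,
$h_t(z)\le h_i(z)\le f_i(z)\le f_{t-1}(z)$, which is impossible because request $t$ points right.
There was thus no leftward crossing, and $0\le f_{t-1}(z)<h_t(z)$.

(ii) Some $z\in(r_t,s^+)$ has $f_{t-1}(z)\ge g(z)$. In case (a) this follows from (iii) at time
$t-1$. In case (b) its failure would give $\int|g|\ge\int_{r_t}^{s^+}(f_{t-1}+1)>\tau$. The value of
$f_{t-1}-g$ at a point is the number of free servers to its left minus the number of requests among
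$r_t,\dots,r_k$ to its left. This function is nonincreasing on $(s^-,s^+)$ and drops by at least one
at $r_t$. It is therefore nonnegative on $(r_t,z]$ and at least $1$ on $(s^-,r_t)$. Since it vanishes
near $-\infty$, the server $s^-$ exists.

(iii) We have just shown that the inequality holds when a barrier is placed. Only a leftward move
could later violate it. A backward one does not, by (ii). By (i), the predicted flow immediately to
the right of the barrier is positive. Coherence and the mirror image of (i) then show that no
forward move crosses these points leftwards.
\end{proof}

\begin{lemma}\label{lem:line}
On coherent prefixes, the algorithms $A^\tau$ form a threshold family for $Z_t=\OPT_t$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:barrier}(ii), the algorithm is defined up to request $T$, and a backward move
lowers $|f-g|$ by one wherever it passes. A forward move raises $|f-g|$ by at most one. If $a(z)$ and
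$b(z)$ count the forward and backward moves across $z$ up to request $T$, then
\begin{equation}\label{eq:back}
b\le a+|g|.
\end{equation}

Take $m$ rightward forward moves of class $\Delta$ whose requests have diameter at most $\Delta/16$.
They share an interval of length at least $\Delta/2$. Let $t$ be the last of them. By
Lemma~\ref{lem:barrier}(i), $f_{t-1}+1$ is positive on $(r_t,s^+)$ and at least $m$ on the shared
interval. Since the move is in case (c), $m\Delta/2\le\tau$. The same holds for leftward moves, so
the forward moves are $\tau$-sparse. By Theorem~\ref{thm:sparse}(a) and~\eqref{eq:back},
$A^\tau_T=\int(a+b)\le2F(\tau)+\tau/4$. This proves (T1).

For (T2), write $f=f_T$ and $h=h_T$. By Lemma~\ref{lem:barrier}(i) and coherence, every forward move
across a point has the direction of $h$ there, and $a\le|h|$. Hence $|f-h|\le|h|-a+b$, and
\begin{equation}\label{eq:lineexcess}
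A^\tau_T+D_T(A^\tau,X)=\int\bigl(a+b+|f-h|\bigr)\le X_T+2\int b.
\end{equation}
By~\eqref{eq:back}, $b\le|h|+|g|$ everywhere. We improve this on one interval.

If there is no barrier, all predictions have been followed. Otherwise assume, by symmetry, that
there is a right barrier. Let the rightmost one be placed on request $t$, and let $U=(r_t,s^+)$ be
the interval tested on that request. By Lemma~\ref{lem:barrier}(i) and coherence,
$\int_U|h|\ge\int_U(f_{t-1}+1)>\tau$. A leftward backward move starts at or to the left of a right
barrier, so it does not enter $U$. No leftward forward move enters $U$, because $h>0$ there. Thus
all crossings of $U$ are rightward. A rightward backward move leaves the flow at most $g$, by the
mirror image of Lemma~\ref{lem:barrier}(ii), and so $b\le|g|$ on $U$. Therefore
\[
\int b\le X_T-\int_U|h|+\int|g|\le X_T-\frac{3\tau}4.
\]
With~\eqref{eq:lineexcess}, this proves (T2).
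\end{proof}

\begin{theorem}[critical factor on the line]\label{thm:line}
On the real line there is a $(1+2/N)$-consistent $N$-mixture in which every member pays at most
$\bigl(2(C_1k/\log k)^{N+1}+2k\bigr)\OPT$.
\end{theorem}

\begin{proof}
Normalise the predictions and run the mixture of Proposition~\ref{prop:combine} while the prefix is
coherent. On the first request that destroys coherence, every member switches permanently to
$\Perm$. This never happens on a perfect input, which proves consistency.

If $\OPT=0$, nothing is paid. Otherwise let $I$ be least with $\tau_I\ge4\OPT$. As in the proof of
Proposition~\ref{prop:combine}, a member pays at most $2\sum_{j<I+N}H_j$ plus the total cost of
$\Perm$. This is at most $\tau_{I+N}/2+(2k-1)\OPT\le(2\lambda^{N+1}+2k)\OPT$.
\end{proof}

\section{Algorithms away from the critical factor}\label{sec:away}

In this section every member alternates between $X$ and one reference $Y$. By Lemma~\ref{lem:two},
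if the charges of all members sum to at most $X_k/q$, then
\begin{equation}\label{eq:consistent}
\mathbb E[\cost]\le X_k+\frac{2X_k}{Nq}=cX_k.
\end{equation}

\subsection{Above the critical factor}

\begin{theorem}[comparison with $N$ members]\label{thm:above}
Let $q<1$, $M=(1-q)^{-(N+1)}$ and $\lambda=(1+1/N)/(1-q)$. Let $Y$ be a deterministic online
algorithm, and let $\omega_j=\omega_0\lambda^j$ for any $\omega_0>0$. There is an $N$-mixture with
$\mathbb E[\cost]\le cX_k$ such that $\mathbb E[\cost]\le12M\omega_{I-1}$ whenever $\omega_I\ge Y_k$.
In particular, $\mathbb E[\cost]\le12MY_k$.
\end{theorem}

\begin{proof}
Put $\xi=(1-q)/(q(N+1))$ and $\sigma_j=\omega_j/\xi$. Since $q(1+\xi)=1-1/\lambda$, for every
integer $J$ we have
\begin{equation}\label{eq:geometric}
\sum_{j\le J}(\sigma_j+\omega_j)=\sigma_J/q.
\end{equation}
Index $j$ is \emph{active} on request $t$ if $X_t>\sigma_j$ and $Y_t\le\omega_j$. Member $i$ tracks
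$Y$ when some $j\equiv i\pmod N$ is active, and tracks $X$ otherwise.

Attribute each charge of Lemma~\ref{lem:two} to an active index of the member concerned. The requests
on which $j$ is active form an interval $s,\dots,t$, with $X_{s-1}\le\sigma_j$. A switch attributed
to $j$ can occur only just before $s$. The charges attributed to $j$ therefore sum to at most
$X_{s-1}+Y_t\le\sigma_j+\omega_j$. Only indices with $\sigma_j<X_k$ are ever active, so
\eqref{eq:geometric} and~\eqref{eq:consistent} prove the first bound.

Let $\omega_I\ge Y_k$. Each member owns one index $j$ with $I\le j<I+N$, and this index is active
whenever $X_t>\sigma_j$. That member has $X_{t^*}\le\sigma_j$ in Lemma~\ref{lem:two}, and none of its
charges needs to be attributed to a higher index. By~\eqref{eq:geometric},
\[
\mathbb E[\cost]\le\frac3N\sum_{j<I+N}(\sigma_j+\omega_j)
=\frac{3\lambda^N\omega_{I-1}}{Nq\xi}=3\lambda^{N+1}\omega_{I-1}\le12M\omega_{I-1}.
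\]
For the last statement, take the least such $I$, or let $I\to-\infty$ if $Y_k=0$.
\end{proof}

\subsection{Below the critical factor}

\begin{theorem}[exponential upper bound]\label{thm:below}
Let $q>1$. In every metric there is an $N$-mixture with $\mathbb E[\cost]\le cX_k$ in which every
member pays at most $Cq^k\,\OPT$, where $C$ depends only on $q$ and $N$.
\end{theorem}

\begin{proof}
In this proof $C$ denotes constants depending only on $q$ and $N$. Let $Y=\Perm$. In
Lemma~\ref{lem:two}, charge $X_{t-1}+\OPT_{t-1}\ge D_{t-1}(X,Y)$ for a switch to $Y$ before request
$t$. Let $\Sigma_t$ be the total charge of all members up to request $t$.

\emph{The algorithm.} Suppose that $m$ members are tracking $Y$ when request $t$ arrives. If
$\Sigma_{t-1}+my_t>X_t/q$, they all switch to $X$, and we call $t$ a \emph{recall}. Otherwise they stay
with $Y$. In that case, switch further members to $Y$, one at a time, for as long as the resulting
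charge satisfies $\Sigma_t+\Sigma_{t-1}\le X_t/q$. If at least one switches, call $t$ a
\emph{dispatch}. In all cases $\Sigma_t\le X_t/q$, so~\eqref{eq:consistent} holds. An interval without
a recall contains at most $N$ dispatches.

\emph{A potential.} Let $P_t=X_t$ if some member tracks $X$ on request $t$, and $P_t=0$ otherwise,
with $P_0=0$. Then
\[
P_t\le q\,(P_{t-1}+\Sigma_{t-1}+\Sigma_t+3N\,\OPT).
\]
At a recall, this follows from $y_t\le2\OPT$. At any other request with $P_t>0$, some member has
stayed with $X$. Then $P_{t-1}=X_{t-1}$, and the inequality holds because switching that member was not
allowed. We also have $\Sigma_t\le\Sigma_{t-1}+3N\,\OPT$, with an additional term $NP_{t-1}$ at a
dispatch.

Put $\kappa=2q/(q-1)$, so that $2q+\kappa=q\kappa$. For a sufficiently large constant $C'$, the
potential $V_t=P_t+\kappa\Sigma_t+C'\OPT$ satisfies $V_t\le CV_{t-1}$ at a dispatch and
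$V_t\le qV_{t-1}$ at every other request. For each member, the term $X_{t^*}$ of Lemma~\ref{lem:two}
is either $P_k$ or part of a charge. Every member therefore pays at most $P_k+3\Sigma_k\le2V_k$. If
there is no recall, then $V_k\le Cq^k\OPT$ and we are done.

\emph{The last recall.} Let $t$ be the last recall, let $s$ be the last dispatch before it, and put
$L=t-s\ge1$. The tests at $s$ and $t$ give
\begin{equation}\label{eq:recall}
\Sigma_s+\Sigma_{s-1}\le X_s/q\le X_t/q<\Sigma_s+2NL\,\OPT.
\end{equation}
Thus $\Sigma_{s-1}\le2NL\,\OPT$. Let $s'$ be the dispatch preceding $s$, or $s'=1$ if there is none.
In both cases $X_{s'-1}+\Sigma_{s'-1}\le\Sigma_{s-1}$, so $V_{s'-1}\le CL\,\OPT$. There are at most
two dispatches among $s',\dots,s$, and hence $V_s\le CLq^s\OPT$. By~\eqref{eq:recall} and
$\Sigma_t\le X_t/q$, we also have $V_t\le C(V_s+L\,\OPT)$. At most $N$ dispatches follow $t$.
Therefore
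\[
V_k\le Cq^{k-t}V_t\le CLq^{k-L}\,\OPT\le Cq^k\,\OPT.\qedhere
\]
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{intro:many}]
The lower bound is in Corollary~\ref{cor:lower}. For the upper bound, apply Theorem~\ref{thm:above}
to algorithms on the line whose ratios approach $\rho_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:uniform}]
The lower bounds are in Corollary~\ref{cor:lower}. If $K=k/\log k$, then $\log(2K)=\Theta(\log k)$, and
the upper bounds follow from Theorems~\ref{thm:general} and~\ref{thm:line}. Otherwise $K=1/(1-q)$ and
$M=K^{N+1}$, so Theorem~\ref{intro:many} gives the bound on the line.

For general metrics, apply Theorem~\ref{thm:sparse}(b) with $\lambda=(1+1/N)K$. It gives
$F(\tau_j)\le\mu\tau_j$ for all $j$, where $\mu=O_N(k/\log(2K))$. Apply Theorem~\ref{thm:above} with
$Y=\RM$ and $\omega_j=6\mu\tau_j$. If $\OPT=0$, nothing is paid. Otherwise let $I$ be least with
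$\tau_I\ge10\,\OPT$. By Lemma~\ref{lem:rm}, $Y_k\le\omega_I$, and so
$\mathbb E[\cost]\le12M\omega_{I-1}\le720\,\mu K^{N+1}\,\OPT$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{intro:three} and~\ref{intro:table}]
The first column follows from Proposition~\ref{prop:floor} and Theorem~\ref{thm:below}. The second
follows from Corollary~\ref{cor:lower} and Theorems~\ref{thm:general} and~\ref{thm:line}. The third
follows from Proposition~\ref{prop:floor} and Theorems~\ref{intro:uniform} and~\ref{intro:many}.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\paragraph{Summary of bounds.}
For fixed $N$, robustness is exponential in $k$ at every fixed consistency factor below $1+2/N$, and
within a constant of the deterministic prediction-free ratio at every fixed factor above it. At the critical
factor, each additional member costs one factor $k/\log k$, as does the passage from the line to
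general metrics.

Unequal probabilities do not lower the critical factor. Suppose that finitely many members are drawn
from a fixed distribution whose largest probability is $\pi$. On a perfect input, the members in
Theorems~\ref{thm:general} and~\ref{thm:line} exceed $\OPT$ by nonnegative amounts that sum to at most
$2\OPT$. This gives consistency $1+2\pi$ with polynomial robustness. At any fixed smaller factor, the
argument of Proposition~\ref{prop:floor}, applied to the most likely member, gives an exponential lower
bound.

\paragraph{Open problems.}
\begin{itemize}\itemsep2pt
\item \emph{Just below the critical factor.} The constant in Theorem~\ref{thm:below} is unbounded as
$q\downarrow1$. What is the order of $R_k(3-\delta)$ when $\delta$ tends to zero with $k$?
\item \emph{Just above it on the line.} Theorem~\ref{intro:uniform} leaves a factor $\rho_k$. This
factor is needed for fixed $c>3$ and is absent at $c=3$. Where does it disappear?
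\item \emph{Other spaces.} What is the optimal robustness at consistency $3$ in the Euclidean plane?
\end{itemize}

\begin{thebibliography}{99}\footnotesize

\bibitem{Ali26}
Z.~Ali.
The price of near-perfect consistency in online metric matching with predictions.
arXiv:2608.08653, 2026.

\bibitem{Ang21}
S.~Angelopoulos.
Online search with a hint.
In \emph{ITCS}, 2021.

\bibitem{ACEPS23}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak and B.~Simon.
Online metric algorithms with untrusted predictions.
\emph{ACM Transactions on Algorithms}, 2023. arXiv:2003.02144.

\bibitem{CK95}
P.~B.~Callahan and S.~R.~Kosaraju.
A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields.
\emph{Journal of the ACM}, 1995.

\bibitem{CHW22}
N.~Christianson, T.~Handina and A.~Wierman.
Chasing convex bodies and functions with black-box advice.
In \emph{COLT}, 2022. arXiv:2206.11780.

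\bibitem{CSW23}
N.~Christianson, J.~Shen and A.~Wierman.
Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems.
In \emph{AISTATS}, 2023.

\bibitem{CM24}
R.~Cosson and L.~Massouli\'e.
Barely random algorithms and collective metrical task systems.
arXiv:2403.11267, 2024.

\bibitem{GR27}
P.~Gor and S.~Roy.
Optimal online metric matching on the line.
arXiv:2612.47451.

\bibitem{HM06}
S.~Har-Peled and M.~Mendel.
Fast construction of nets in low-dimensional metrics and their applications.
\emph{SIAM Journal on Computing}, 2006.

\bibitem{KP93}
B.~Kalyanasundaram and K.~Pruhs.
Online weighted matching.
\emph{Journal of Algorithms}, 1993.

\bibitem{KRT96}
M.-Y.~Kao, J.~H.~Reif and S.~R.~Tate.
Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem.
\emph{Information and Computation}, 1996.

\bibitem{KMV94}
S.~Khuller, S.~G.~Mitchell and V.~V.~Vazirani.
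On-line algorithms for weighted bipartite matching and stable marriages.
\emph{Theoretical Computer Science}, 1994.

\bibitem{Kri26}
D.~Krizanc.
A time-randomness trade-off for search on a line.
arXiv:2612.17040, 2026.

\bibitem{NR17}
K.~Nayyar and S.~Raghvendra.
An input sensitive online algorithm for the metric bipartite matching problem.
In \emph{FOCS}, 2017.

\bibitem{PS23}
E.~Peserico and M.~Scquizzato.
Matching on the line admits no $o(\sqrt{\log n})$-competitive algorithm.
\emph{ACM Transactions on Algorithms}, 2023.

\bibitem{Rag16}
S.~Raghvendra.
A robust and optimal online algorithm for minimum metric bipartite matching.
In \emph{APPROX/RANDOM}, 2016.

\bibitem{Rag18}
S.~Raghvendra.
Optimal analysis of an online algorithm for the bipartite matching problem on a line.
In \emph{SoCG}, 2018. Numbering follows arXiv:1803.07206.

\bibitem{RWS94}
N.~Reingold, J.~Westbrook and D.~D.~Sleator.
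Randomized competitive algorithms for the list update problem.
\emph{Algorithmica}, 1994.

\end{thebibliography}

\end{document}
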